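# A cube-root threshold for submodel search in weighted composite quantile regression

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** To first order, adding an irrelevant covariate does not change the weighted composite quantile regression (WCQR) estimator of a focus parameter. We ask how many submodels can be fitted before this fails. We work in a linear model with regular i.i.d. errors, sub-Gaussian covariates and finitely many quantile levels, and add $q$ independent noise covariates, where $q\to\infty$ and $q=o(n)$. For an arbitrary list of subsets of these covariates, we express the range of the submodel estimators through the expected maximum of Lévy's Brownian motion. The estimators from all $2^q$ subsets are uniformly equivalent if and only if $q^3/n\to0$. For least squares, with finite error variance and a linear focus, the condition is $q^2/n\to0$. For $M\le 2^q$ randomly drawn subsets, with $M\to\infty$, it is $q(\log M)^2/n\to0$. At the threshold we obtain the limiting simultaneous coverage of the usual intervals, and the limit law of selection by the focused information criterion (FIC) when bias is estimated by differences of fitted values of the focus. FIC averaging with a fixed tuning parameter is unaffected whenever $q=o(n)$.

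*Key words:* Bahadur representation; Focused information criterion; Lévy's Brownian motion; Random submodels; Regression rank scores; Weighted composite quantile estimator.

*Running headline:* Submodel search in composite quantile regression

## 1 Introduction

The focused information criterion (FIC) and frequentist model averaging (Claeskens & Hjort, 2003; Hjort & Claeskens, 2003) rest on a joint linear expansion of the estimators of one parameter in all candidate submodels. Xu et al. (2014) proved such an expansion for weighted composite quantile regression (WCQR; Zou & Yuan, 2008; Bradic et al., 2011). They used it to obtain robust and efficient averaging estimators with a fixed number of candidates. In their data analysis they fitted 32 submodels drawn at random from 512, and they checked empirically that the draw mattered little.

This suggests a question. According to the expansion, submodels that differ only in covariates independent of everything else give the same estimate of the focus. How long can a list of such submodels be before the estimates separate, and how far apart are they then? For least squares the answer follows from an exact matrix formula. The WCQR loss has corners, and we show that its answer is different even in order of magnitude.

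Existing results for quantile regression bound the remainder of the expansion from above. Its exponent $3/4$ goes back to Bahadur (1966) and Kiefer (1967). With $q$ covariates, the standard bound for the standardized remainder is $(q^3/n)^{1/4}$ times logarithmic and design factors (He & Shao, 2000; Belloni et al., 2019; Jacobson et al., 2026). Giessing & He (2019) developed approximations that are uniform over models. Such bounds can be pessimistic for inference in a single model (Portnoy, 2012), so they do not show that a search over submodels can move a given coefficient that far. For least squares, Berk et al. (2013) constructed intervals that hold simultaneously over submodels, and Kuchibhotla et al. (2018) proved uniform-in-model linear representations. We know of no lower bound or leading constant for the corresponding quantile regression problem.

This paper makes two contributions, both for linear models with i.i.d. errors and independent noise covariates.

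1. We find the range of the submodel estimators over an arbitrary list, including its constant, throughout $1\ll q\ll n$. For the all-subset and random lists the error is of smaller order than the range plus one standard error. Every single submodel obeys the classical expansion in this whole regime, yet the cube-root condition is necessary for the expansion to hold over all subsets, even for one coefficient.
2. We derive the consequences for confidence intervals, FIC selection and FIC averaging, and we give a modified WCQR estimator that tolerates $q=o(n^{1/2})$.

Informally, the mechanism is as follows. Fitting the noise covariates moves the fitted values by about $(q/n)^{1/2}$. A smooth score then changes by $q/n$ in mean square. A quantile score changes by $(q/n)^{1/2}$, because that fraction of the residuals change sign. The resulting perturbation of the estimator has standard deviation of order $(q/n)^{1/4}$ standard errors, and maximizing over $2^q$ subsets multiplies it by $q^{1/2}$.

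Section 2 sets out the model and the conditions. Section 3 contains the results, and Section 4 discusses their limits. The proofs are collected in the Appendix.

## 2 Notations and Conditions

Consider the model
$$Y_i=a_0+Z_i^T\beta_0+\varepsilon_i,\qquad i=1,\dots,n,\tag{1}$$
where $Z_i\in\mathbb R^p$ and $p$ is fixed. As is usual for the FIC, $\beta_0=(\beta_{f,0}^T,n^{-1/2}\delta^T)^T$, and the covariates of the first block are kept in every submodel. We also observe noise covariates $W_i\in\mathbb R^q$.

A submodel is a pair $(A,S)$. Here $A\subseteq F=\{1,\dots,p\}$ contains the first block, and $S\subseteq\{1,\dots,q\}$. For a vector $x$, write $x_S$ for $x$ with the entries outside $S$ set to zero, and $|x|$ for its Euclidean norm.

Fix levels $0<\tau_1<\dots<\tau_K<1$ and positive weights $w_k$ with sum one. Let $\rho_\tau(u)=u\{\tau-I(u<0)\}$. The estimator $\hat\beta_{A,S}$ is the $\beta$-component of any measurable minimizer of
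$$\sum_{k=1}^K\sum_{i=1}^n w_k\,\rho_{\tau_k}(Y_i-a_k-Z_i^T\beta-W_i^T\gamma)\tag{2}$$
over the intercepts $a_1,\dots,a_K$, over $\beta$ supported on $A$, and over $\gamma$ supported on $S$. We impose the following conditions.

*Condition 1:* The pairs $(Z_i,\varepsilon_i)$ are i.i.d. with a fixed law, and $Z$ is independent of $\varepsilon$. Also $EZ=0$, $\Sigma=\mathrm{var}(Z)$ is invertible, and $E\exp(c_0|Z|^2)<\infty$ for some $c_0>0$.

*Condition 2:* The entries $W_{ij}$ are i.i.d. with a fixed sub-Gaussian law of mean 0 and variance 1. They are independent of the pairs $(Z_i,\varepsilon_i)$.

*Condition 3:* The error has a positive density $g$. The function $\log g$ is locally absolutely continuous, and its derivative $\phi$ satisfies $|\phi(u)-\phi(v)|\le C_0(1+|u-v|)$ for all $u,v$.

*Condition 4:* $q\to\infty$ and $q/n\to0$.

Condition 3 requires no moments of $\varepsilon$. It holds for the normal, Laplace, logistic, $t$ and Cauchy laws.

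Let $G$ be the distribution function of $\varepsilon$, and put $\xi_k=G^{-1}(\tau_k)$ and $g_k=g(\xi_k)$. Define
$$\psi(y)=\sum_kw_k\{\tau_k-I(y<\xi_k)\},\quad V=\mathrm{var}\,\psi(\varepsilon),\quad b=\sum_kw_kg_k,\quad b_2=\sum_kw_k^2g_k,$$
$$\sigma=\frac{V^{1/2}}{b},\qquad \chi=\frac{b_2}{bV^{1/2}}.\tag{3}$$
The number $\sigma^2$ is the usual WCQR variance factor. The number $\chi$ measures the size of the jumps of $\psi$.

The focus $\mu(\beta)$ is continuously differentiable near $(\beta_{f,0}^T,0^T)^T$ and has gradient $\omega$ at that point. Put $\mu_{true}=\mu(\beta_0)$, $\hat\mu_{A,S}=\mu(\hat\beta_{A,S})$, $\hat\mu_A=\hat\mu_{A,\emptyset}$ and $\hat\mu_{full}=\hat\mu_{F,\{1,\dots,q\}}$. Let $H_A$ be the inverse of the $A\times A$ block of $\Sigma$, padded with zeros. We assume that $s_A^2=\sigma^2\omega^TH_A\omega$ is positive for every $A$ considered. Jointly in $A$,
$$n^{1/2}(\hat\mu_A-\mu_{true})\xrightarrow{d}\Lambda_A=\sigma\omega^TH_A\Gamma+\omega^T(H_A\Sigma-I)\binom{0}{\delta},\qquad \Gamma\sim N(0,\Sigma).\tag{4}$$
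This is Corollary 1 of Xu et al. (2014) for linear models, and the Appendix recovers it.

Lévy's Brownian motion is the centered Gaussian field $\mathbb B$ on $\mathbb R^q$ with $\mathbb B(0)=0$ and $E\{\mathbb B(x)-\mathbb B(x')\}^2=|x-x'|$. Let $\zeta\sim N(0,I_q)$ be independent of $\mathbb B$. For a nonempty list $\mathcal S$ of subsets of $\{1,\dots,q\}$, define its *width* and its *spread* by
$$\mathcal W(\mathcal S)=E\max_{S\in\mathcal S}\mathbb B(q^{-1/2}\zeta_S),\qquad \lambda_n(\mathcal S)=(2/\pi)^{1/4}\chi^{1/2}(q/n)^{1/4}\,\mathcal W(\mathcal S).\tag{5}$$
The width does not depend on the distribution of the data or on the weights.

## 3 The spread of the submodel estimators

Our main theorem says that the estimators from a list extend $\lambda_n(\mathcal S)$ standard errors on each side of the estimator that ignores the noise covariates.

**THEOREM 1.** *Assume Conditions 1–4. Let $\mathcal S=\mathcal S_n$ be any sequence of nonrandom, nonempty lists, and put $L=1+\log|\mathcal S|$. For each $A$ and for either sign,*
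$$\max_{S\in\mathcal S}\ \pm n^{1/2}(\hat\mu_{A,S}-\hat\mu_A)=s_A\lambda_n(\mathcal S)+o_p\{1+(qL^2/n)^{1/4}\}.\tag{6}$$

A list with one member has width zero. Hence $\hat\mu_{A,S}-\hat\mu_A=o_p(n^{-1/2})$ for every nonrandom sequence $S$, and any spread is caused by the search. The theorem holds along every sequence of lists, so it holds uniformly in the list. It therefore applies conditionally to random lists drawn independently of the data.

Two lists are of particular interest. *List I* consists of all $2^q$ subsets. *List II* consists of $M$ subsets drawn independently and uniformly, independently of the data, where $M\to\infty$ and $M\le2^q$.

**PROPOSITION 1.** *Let $q\to\infty$.*

*(a) Every list satisfies $\mathcal W(\mathcal S)\le2^{-1/4}(\log|\mathcal S|)^{1/2}$.*

*(b) For List I, $q^{-1/2}\mathcal W(\mathcal S)$ converges to a universal constant $\mathsf P$, and $0.32<\mathsf P<0.71$.*

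*(c) For List II, there is a constant $c>0$ such that $\mathcal W(\mathcal S)\ge c(\log M)^{1/2}$ with probability tending to one. If $\log M=o(q)$, then $\mathcal W(\mathcal S)/(\log M)^{1/2}\to2^{-1/4}$ in probability.*

By (a) and (c), a random list of subexponential length is asymptotically the widest list of its length. The constant $\mathsf P$ is a ground-state energy of spin-glass type, and the constant in (c) is that of a random energy model (Derrida, 1981). Substitution in (6) gives the thresholds.

**COROLLARY 1.** *Assume Conditions 1–4. The uniform equivalence $\max_{S\in\mathcal S}|\hat\mu_{A,S}-\hat\mu_A|=o_p(n^{-1/2})$ holds for List I if and only if $q^3/n\to0$. It holds for List II if and only if $q(\log M)^2/n\to0$. Moreover, the left side of (6) equals $s_A\lambda_n^*+o_p(1+\lambda_n^*)$, where*
$$\lambda_n^*=\begin{cases}\mathsf P\,(2/\pi)^{1/4}\chi^{1/2}(q^3/n)^{1/4}&\text{for List I},\\[2pt] \pi^{-1/4}\chi^{1/2}\{q(\log M)^2/n\}^{1/4}&\text{for List II with }\log M=o(q).\end{cases}\tag{7}$$

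Thus, when $n^{1/3}\ll q\ll n$, the range of the estimates over all subsets is asymptotic to a constant times $(q/n)^{3/4}$. Drawing submodels at random, as Xu et al. (2014) did to avoid fitting them all, also has a statistical benefit. With polynomially many draws, uniform equivalence holds as soon as $q=o\{n/(\log n)^2\}$.

### 3.1 The role of the loss function

For equal weights at the levels $k/(K+1)$, the constant in (3) is free of the error distribution:
$$\chi=\left\{\frac{12}{K(K+2)}\right\}^{1/2}.$$
This equals $2$ for median regression, $0.59$ for $K=5$ and $0.17$ for $K=19$. Xu et al. (2014) observed little gain in efficiency beyond $K=5$. With equal weights the spread nevertheless keeps decreasing, and it nearly halves between $K=5$ and $K=19$.

No fixed $K$ changes the exponent, as the following elementary comparison shows. Let $\hat\mu^{LS}_{A,S}$ be the least squares estimator, with an intercept, and put $(s_A^{LS})^2=\mathrm{var}(\varepsilon)\,\omega^TH_A\omega$. Let $\check\mu_{A,S}$ be the same estimator computed after replacing each $Y_i$ by the full-model WCQR fit $Z_i^T\hat\beta_{full}+W_i^T\hat\gamma_{full}$. Projecting a full-model fit in this way is the device of Lawless & Singhal (1978) and Wang & Leng (2007).

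**PROPOSITION 2.** *Assume Conditions 1–4 and let $\mu(\beta)=\omega^T\beta$. The maxima below are over List I.*

*(a) If $E\varepsilon^2<\infty$, then*
$$\max_S\pm n^{1/2}(\hat\mu^{LS}_{A,S}-\hat\mu^{LS}_{A,\emptyset})=s_A^{LS}\,\frac{q}{\pi n^{1/2}}\{1+o_p(1)\}.$$

*(b) Without any moment assumption on $\varepsilon$, $\max_S|\check\mu_{A,S}-\hat\mu_A|=O_p(q/n)+o_p(n^{-1/2})$.*

For $n^{1/3}\ll q\ll n^{1/2}$, searching over noise covariates has no first-order effect on least squares, while it moves WCQR by an unbounded number of standard errors. In this range the projected estimator keeps the WCQR limit (4), uniformly over all subsets.

### 3.2 Simultaneous confidence intervals

In the rest of this section we use the following assumption, except where stated otherwise.

*Condition 5:* The list is List I, or List II with $\log M=o(q)$, and $\lambda_n^*\to\lambda\in[0,\infty]$.

Each submodel $(F,S)$ is correctly specified and gives an interval with the nominal limiting coverage. Combining (4) with Corollary 1 gives their joint coverage.

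**COROLLARY 2.** *Under Conditions 1–5, for every $z>0$,*
$$P\left(|\hat\mu_{F,S}-\mu_{true}|\le n^{-1/2}zs_F\ \text{ for all }S\in\mathcal S\right)\to\max\{2\Phi(z-\lambda)-1,\,0\},$$
*where $\Phi$ is the standard normal distribution function.*

When $\lambda<\infty$, the critical value that protects against every rule for choosing $S$, in the sense of Berk et al. (2013), is therefore exactly $z_{\alpha/2}+\lambda$. For List I, replacing $\mathsf P$ by $0.71$ in (7) gives an explicit conservative value.

### 3.3 FIC selection and model averaging

Let $\mathcal A$ be a fixed collection of sets $A$, one of which is $F$. Suppose that estimators $\hat s_{A,S}$ and $\hat s_{full}$ satisfy $\max_S|\hat s_{A,S}-s_A|=o_p(1)$ and $\hat s_{full}=s_F+o_p(1)$. We use the form of the FIC that estimates bias by the difference between the submodel and full-model estimates (Claeskens et al., 2019). Its score is
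$$\mathrm{FIC}_{A,S}=n(\hat\mu_{A,S}-\hat\mu_{full})^2+2\hat s_{A,S}^2-\hat s_{full}^2.\tag{8}$$
Let $(\hat A,\hat S)$ minimize (8) over $\mathcal A\times\mathcal S$. For a fixed $\kappa>0$, let $\hat\mu_\kappa(\mathcal S)$ be the average of the $\hat\mu_{A,S}$ over $\mathcal A\times\mathcal S$, with weights proportional to $\exp\{-\kappa\,\mathrm{FIC}_{A,S}/(2\hat s_{full}^2)\}$. Put $B_A=\Lambda_A-\Lambda_F$.

**THEOREM 2.** *Assume Conditions 1–4. In (a) and (b), assume also Condition 5 and that the numbers $s_A$, $A\in\mathcal A$, are distinct.*

*(a) If $\lambda<\infty$, then*
$$n^{1/2}(\hat\mu_{\hat A,\hat S}-\mu_{true})\xrightarrow{d}\Lambda_F+\mathrm{sgn}(B_{A^*})\,(|B_{A^*}|-\lambda s_{A^*})_+,$$
*where $A^*$ is the almost surely unique minimizer of $(|B_A|-\lambda s_A)_+^2+2s_A^2$ over $\mathcal A$.*

*(b) If $\lambda=\infty$, then $\hat\mu_{\hat A,\hat S}=\hat\mu_{full}+o_p(n^{-1/2})$. For every $\delta$, with probability tending to one, $\hat A$ is the member of $\mathcal A$ with the smallest $s_A$.*

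*(c) For any lists chosen independently of the data, $\hat\mu_\kappa(\mathcal S)=\hat\mu_\kappa(\{\emptyset\})+o_p(n^{-1/2})$.*

The case $\lambda=0$ is the classical limit. At the threshold, each estimated bias is soft-thresholded, because the search finds noise covariates that cancel part of it. Beyond the threshold the cancellation is complete. The FIC then reports the smallest available variance and no bias, but it returns the full-model estimate. Averaging is unaffected because most submodels on the list behave classically.

## 4 Concluding remarks

With independent noise covariates, a search over all subsets starts to move the WCQR estimator at $q\asymp n^{1/3}$, well before it moves least squares. More quantile levels reduce the constant. Random lists, projection of the full fit, and averaging each allow a larger order of $q$.

Several questions remain open. We have treated the linear model, without the additive spline components of Xu et al. (2014), and we have kept $K$ and the weights fixed. The constant $\mathsf P$ is identified as a limit and bounded, but we have not evaluated it. All results are asymptotic, and no simulations are reported.

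Theorem 2 concerns the difference form (8). Xu et al. (2014) use a plug-in form, which is equivalent for fixed dimension. With the population covariance matrix, that form gives all $S$ the same score in our model. With the sample covariance matrix, Theorem 1 bounds how far the choice of $S$ can move the estimate, but we do not determine which $S$ is chosen.

## Appendix: Technical proofs

The letters $c$ and $C$ denote positive constants that may change from line to line. We use four published results.

**(F1)** If $X$ and $X'$ are centered Gaussian vectors in $\mathbb R^m$, then
$$|E\max_j X_j-E\max_j X_j'|\le\Big\{\log m\cdot\max_{j,l}|E(X_j-X_l)^2-E(X'_j-X'_l)^2|\Big\}^{1/2}.$$
If $E(X_j-X_l)^2\ge E(X'_j-X'_l)^2$ for all $j,l$, then $E\max_j X_j\ge E\max_j X'_j$ (Chatterjee, 2005).

**(F2)** Consider a class of sets of VC dimension at most $v\le n$, and put $\eta=(v/n)\log(en/v)$. With probability at least $1-e^{-v}$, the empirical measure satisfies $|P_n\mathcal E-P\mathcal E|\le C\{(\eta P\mathcal E)^{1/2}+\eta\}$ for all sets $\mathcal E$ in the class (Boucheron et al., 2005, Theorem 5.1, with Sauer's lemma).

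**(F3)** A sum of independent centered variables $X_j$ with total variance one is within $C\sum_jE|X_j|^3$ of $N(0,1)$ in the Wasserstein-1 distance (Chen et al., 2011, Chapter 4).

**(F4)** Under Conditions 2 and 4, the matrix $\mathbf W$ with rows $W_i^T$ satisfies $\|n^{-1}\mathbf W^T\mathbf W-I\|_{op}=o_p(1)$ (Vershynin, 2018, Theorem 4.6.1).

We may take $a_0=0$. Put
$$\nu=(q/n)^{1/2},\qquad h=n^{-1/2}\{1+(\nu L)^{1/2}\}.$$
Since $L\le Cq=Cn\nu^2$, we have $h=o(\nu)$.

In Lemmas A.1–A.3 and A.5 we assume Conditions 1–4, and we fix a *nonrandom* sequence $\beta=\beta_0+\Delta$ with $|\Delta|\le Ch$. Put
$$y_i=Y_i-Z_i^T\beta=\varepsilon_i-Z_i^T\Delta .$$
The $y_i$ are independent of $\mathbf W$. With $\beta$ held fixed, all the submodel fits are functions of $(y,\mathbf W)$. The plan is to condition on $(y,\mathbf W)$, so that the profile scores become sums of independent terms, and then to locate the estimators by convexity.

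**LEMMA A.1.** *The density $g$ is bounded and Lipschitz, and all moments of $\phi(y_i)$ are bounded in $n$. Suppose that $|\phi(u)|\le h^{-1/2}$, and put $k(u)=h\{1+|\phi(u)|\}$. Then, for large $n$ and uniformly in such $u$,*
$$E(e^{c_0|Z_i|^2/2}\mid y_i=u)\le C,\quad |E(Z_i\mid y_i=u)|\le Ck(u),\quad \|\mathrm{var}(Z_i\mid y_i=u)-\Sigma\|\le Ck(u).$$

*Proof.* Condition 3 gives
$$|\log\{g(u+s)/g(u)\}-s\phi(u)|\le C_0(|s|+s^2).\tag{A.1}$$
Thus $g(u+s)\ge e^{-2C_0}g(u)e^{s\phi(u)}$ for $|s|\le1$. Integrating over $s\in[-1,1]$ gives $g(u)\{1+\phi(u)^2\}\le C$, so $g$ and $g'=g\phi$ are bounded. Integrating over $u$ with $s=\pm1$ gives $Ee^{\pm\phi(\varepsilon)}\le C$. The moment claim follows because $|\phi(y_i)|\le|\phi(\varepsilon_i)|+C_0(1+|Z_i^T\Delta|)$.

Relative to the law of $Z$, the conditional law of $Z_i$ given $y_i=u$ has density proportional to $g(u+z^T\Delta)/g(u)$. By (A.1), the logarithm of this ratio is at most $Ck(u)(1+|z|^2)$ in absolute value. Since $k(u)\le2h^{1/2}\to0$, the normalized density is $1+O\{k(u)e^{c_0|z|^2/2}\}$. The three bounds follow from Condition 1. □

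The density of $y_i$ is $Eg(\cdot+Z^T\Delta)$. It is therefore bounded and Lipschitz uniformly in $n$. This density and its distribution function are uniformly within $O(h)$ of $g$ and $G$.

Write $\theta=(\alpha,\gamma)\in\mathbb R^{K+q}$ and $x_{ik}^T\theta=\alpha_k+W_i^T\gamma$. Define
$$Q_n(\theta)=n^{-1}\sum_{i,k}w_k\{\rho_{\tau_k}(y_i-\xi_k-x_{ik}^T\theta)-\rho_{\tau_k}(y_i-\xi_k)\}.$$
Let $\tilde\theta_S$ be a minimizer of $Q_n$ subject to $\gamma=\gamma_S$, chosen as a function of $(y,\mathbf W)$.

**LEMMA A.2.** *There is a vector $\zeta\sim N(0,I_q)$, a function of $(y,\mathbf W)$ and of independent auxiliary randomness, with the following property. If $\gamma^\circ_S=\sigma n^{-1/2}\zeta_S$ and $\theta_S^\circ=(0,\gamma_S^\circ)$, then $\max_S|\tilde\theta_S-\theta^\circ_S|=o_p(\nu)$, the maximum being over all subsets.*

*Proof.* The identity of Knight (1998) gives, almost surely,
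$$Q_n(\theta)=-\theta^T\Psi_n+n^{-1}\sum_{i,k}w_kD_{ik}(\theta),$$
where $\Psi_n=n^{-1}\sum_{i,k}w_kx_{ik}\{\tau_k-I(y_i<\xi_k)\}$ and
$$D_{ik}(\theta)=\int_0^{x_{ik}^T\theta}\{I(y_i-\xi_k\le t)-I(y_i-\xi_k\le0)\}\,dt.$$
Fix $R$ and let $|\theta|\le R\nu$. Then $ED_{ik}=g_k(\alpha_k^2+|\gamma|^2)/2+O(\nu^3)$. Also $0\le D_{ik}\le|x_{ik}^T\theta|\,I(|y_i-\xi_k|\le|x_{ik}^T\theta|)$, so that $ED_{ik}^m\le m!\,C^m\nu^{m+1}$ for $m\ge2$. For $0<\eta<1$, Bernstein's inequality gives
$$P\Big\{\Big|n^{-1}\sum_i(D_{ik}-ED_{ik})\Big|>\eta\nu^2\Big\}\le2\exp(-c\eta^2n\nu).$$
The ball $|\theta|\le R\nu$ has a $\nu^3$-net of log-cardinality $O\{q\log(1/\nu)\}=o(n\nu)$. By (F4), $n^{-1}\sum_iD_{ik}$ is Lipschitz in $\theta$ with constant $O_p(1)$. Hence
$$\sup_{|\theta|\le R\nu}|Q_n(\theta)+\theta^T\Psi_n-\theta^TJ\theta/2|=o_p(\nu^2),\qquad J=\mathrm{diag}(w_1g_1,\dots,w_Kg_K,bI_q).\tag{A.2}$$

Write $J^{-1}\Psi_n=(\bar\alpha,\bar\gamma)$. Then $\bar\alpha=O_p(h)$ and $\bar\gamma=\sigma n^{-1/2}t$, where $t_j=(nV)^{-1/2}\sum_iW_{ij}\psi(y_i)$. Given $y$, the $t_j$ are i.i.d. The function $\psi$ is bounded, and $n^{-1}\sum_i\psi(y_i)^2\to V$ in probability. By Lindeberg's theorem and convergence of the second moment, the conditional law of $t_j$ tends to $N(0,1)$ in the Wasserstein-2 distance, in probability. Coordinatewise quantile coupling gives $\zeta\sim N(0,I_q)$ with $|t-\zeta|=o_p(q^{1/2})$.

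Because $J$ is diagonal, the quadratic in (A.2) is minimized subject to $\gamma=\gamma_S$ at $(\bar\alpha,\bar\gamma_S)$. With probability tending to one, all these points have norm at most $2\sigma\nu$. Fix $\eta>0$ and take $R>2\sigma+\eta$. By (A.2), with probability tending to one and simultaneously for all $S$, $Q_n$ is larger on the sphere of radius $\eta\nu$ about $(\bar\alpha,\bar\gamma_S)$ in the $S$-subspace than at its center. Convexity places $\tilde\theta_S$ inside that sphere. □

The optimality conditions for $\tilde\theta_S$ provide numbers
$$d_{ik}(S)\in\partial\rho_{\tau_k}(y_i-\xi_k-x_{ik}^T\tilde\theta_S)$$
such that $\sum_{i,k}w_kd_{ik}(S)x_{ik}$ vanishes in the unconstrained coordinates. These are shifted regression rank scores (Gutenbrunner & Jurečková, 1992), and we choose them as functions of $(y,\mathbf W)$. Put
$$d_i(S)=\sum_kw_kd_{ik}(S),\qquad r_i(S)=d_i(S)-\psi(y_i)\in[-1,1].$$
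Let $\ell_S(\cdot)$ be the minimum of (2) over the intercepts and over $\gamma=\gamma_S$. It is a convex function of the coefficients of $Z$, and
$$-\sum_iZ_id_i(S)\in\partial\ell_S(\beta).\tag{A.3}$$

**LEMMA A.3.** *Uniformly over all subsets $S$ and $S'$,*
$$|r(S)-r(S')|^2=n\nu\{(2/\pi)^{1/2}b_2\,\sigma\,q^{-1/2}|\zeta_S-\zeta_{S'}|+o_p(1)\}.$$
*Moreover, $\max_S|r(S)|^2\le Cn\nu$ with probability tending to one.*

*Proof.* Let $\mathcal E_k(\theta,\theta')$ be the set of values $(y_i,W_i)$ at which $I(y_i-\xi_k<x_{ik}^T\theta)$ and $I(y_i-\xi_k<x_{ik}^T\theta')$ differ. Then $P\mathcal E_k(\theta,\theta')\le C|\theta-\theta'|$. These sets and their pairwise intersections are Boolean combinations of at most four half-spaces, so they form a class of VC dimension $O(q)$. Since $\nu^2\log(1/\nu)=o(\nu)$, (F2) gives
$$\sup\{|P_n\mathcal E-P\mathcal E|:P\mathcal E\le C\nu\}=o_p(\nu).\tag{A.4}$$

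Almost surely, every fit has at most $q+1$ zero residuals at each level $k$. Indeed, any $q+2$ of the $y_i$ have a joint density given $\mathbf W$, so they avoid the span of the corresponding $q+1$ design columns. Now apply Lemma A.2 and (A.4) to $\mathcal E_k(\tilde\theta_S,\theta_S^\circ)$. Uniformly in $S$, we find that
$$d_i(S)=\psi(y_i-W_i^T\gamma_S^\circ)\quad\text{except at }K(q+1)+o_p(n\nu)=o_p(n\nu)\text{ indices }i.$$
In particular, $|r(\emptyset)|^2=o_p(n\nu)$.

Put $v=\gamma_S^\circ-\gamma_{S'}^\circ$ and $\mathcal E_k=\mathcal E_k(\theta_S^\circ,\theta_{S'}^\circ)$. For a given observation, the nonzero differences of the $K$ indicators all have the same sign. Therefore
$$n^{-1}|r(S)-r(S')|^2=\sum_{k,l}w_kw_lP_n(\mathcal E_k\cap\mathcal E_l)+o_p(\nu).$$
Work on the event $|\zeta|\le2q^{1/2}$, and let $P$ and $E$ integrate over a new observation only.

- For $k\ne l$, the set $\mathcal E_k\cap\mathcal E_l$ is contained in $\{|W^Tv|\ge|\xi_k-\xi_l|\}$, which has probability $O(\nu^2)$.
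- The Lipschitz property of the density gives $P\mathcal E_k=g_kE|W^Tv|+O(\nu^2)$.
- By (F3), $E|W^Tv|=(2/\pi)^{1/2}|v|+O(\|v\|_\infty)$. Here $\|v\|_\infty\le\sigma n^{-1/2}\|\zeta\|_\infty=o_p(\nu)$.

Together with (A.4) and $|v|=\sigma\nu q^{-1/2}|\zeta_S-\zeta_{S'}|$, these facts prove the first claim. The second follows on taking $S'=\emptyset$. □

The next lemma uses Gaussian interpolation, as in Carmona & Hu (2006). Its error depends on the norms of the vectors $r$ and not on $n$.

**LEMMA A.4.** *Let $U_1,\dots,U_n$ be independent and centered, with $E\exp(U_i^2/C_1)\le C_1$. Let $N_1,\dots,N_n$ be independent centered normal variables with the same variances. Let $\mathcal R\subset[-1,1]^n$ be finite, with $1+\log|\mathcal R|\le L\le v$ and $|r|^2\le v$ for all $r\in\mathcal R$. Then, with $C$ depending only on $C_1$,*
$$E\Big|\max_{r\in\mathcal R}U^Tr-E\max_{r\in\mathcal R}N^Tr\Big|\le C(v^{1/3}L^{2/3}+v^{1/2}).$$

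*Proof.* By Jensen's inequality, $E\exp(\sum_iU_i^2r_i^2/C_1)\le C_1^v$ for each $r$. Hence $E\max_r\sum_iU_i^2r_i^2\le C(v+L)$. Let $r^*$ maximize $U^Tr$, and let $U'$ be an independent copy of $U$. The Efron–Stein inequality gives
$$\mathrm{var}\Big(\max_rU^Tr\Big)\le E\sum_i(U_i-U_i')^2r_i^{*2}\le Cv.$$

It remains to compare the means. For $0<\vartheta\le1$, put $f(x)=\vartheta^{-1}\log\sum_r\exp(\vartheta x^Tr)$. This is within $L/\vartheta$ of $\max_rx^Tr$. Write $\langle\cdot\rangle_x$ for the average over $r$ with weights proportional to $\exp(\vartheta x^Tr)$. Then $|\partial_i^3f(x)|\le2\vartheta^2\langle r_i^2\rangle_x$. Changing $x_i$ by $s$ multiplies $\langle r_i^2\rangle_x$ by a factor between $e^{-2|s|}$ and $e^{2|s|}$.

Take $N$ independent of $U$, and let $x=t^{1/2}U+(1-t)^{1/2}N$ and $\dot x=dx/dt$. Let $x^{(i)}$ be $x$ with its $i$th entry set to zero. Expand $\partial_if(x)$ in $x_i$ about $x^{(i)}$. The constant and linear terms contribute nothing to $E\{\dot x_i\partial_if(x)\}$, because $E\dot x_i=E\dot x_ix_i=0$. Thus
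$$|E\{\dot x_i\partial_if(x)\}|\le\vartheta^2E(|\dot x_i|x_i^2e^{2|x_i|})\,E\langle r_i^2\rangle_{x^{(i)}}\le C\vartheta^2\{t^{-1/2}+(1-t)^{-1/2}\}E\langle r_i^2\rangle_x.$$
The last step uses $E\langle r_i^2\rangle_x\ge Ee^{-2|x_i|}\,E\langle r_i^2\rangle_{x^{(i)}}$. Summing over $i$ and integrating over $t\in(0,1)$ gives $|Ef(U)-Ef(N)|\le C\vartheta^2v$. Choose $\vartheta=(L/v)^{1/3}$. □

Put $\Gamma_n=(nb)^{-1}\sum_iZ_i\psi(\varepsilon_i)$, so that $n^{1/2}\Gamma_n\xrightarrow{d}\sigma\Gamma$.

**LEMMA A.5.** *For every fixed $e\in\mathbb R^p$,*
$$\max_{S\in\mathcal S}\ (nb)^{-1}\sum_ie^TZ_id_i(S)=e^T(\Gamma_n-\Sigma\Delta)+(e^T\Sigma e)^{1/2}\sigma n^{-1/2}\lambda_n(\mathcal S)+o_p(h).$$

*Proof.* We may assume that $e^T\Sigma e=1$. The vector $Z_i\{\psi(y_i)-\psi(\varepsilon_i)\}$ has mean $-b\Sigma\Delta+O(h^2)$ and second moment $O(h)$. Hence
$$(nb)^{-1}\sum_iZ_i\psi(y_i)=\Gamma_n-\Sigma\Delta+o_p(h).$$
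It remains to evaluate $\max_S\sum_ie^TZ_ir_i(S)$ to within $o_p(nh)$, where $nh=n^{1/2}+(n\nu L)^{1/2}$.

Condition on $(y,\mathbf W,\zeta)$. The vectors $r(S)$ are then fixed. The $Z_i$ are independent, and the law of $Z_i$ is its conditional law given $y_i$.

Call $i$ regular if $|\phi(y_i)|\le h^{-1/2}$. For regular $i$, put $U_i=e^T\{Z_i-E(Z_i\mid y_i)\}$. For the other indices, let $U_i$ be new independent standard normal variables. By Lemma A.1, an index is irregular with probability $O(h^4)$. By the Cauchy–Schwarz inequality, the sum of $|Z_i|+|U_i|$ over irregular indices is then $O_p(nh^2)$. By Lemmas A.1 and A.3, the conditional means at the regular indices contribute at most
$$C\Big\{\sum_ik(y_i)^2\Big\}^{1/2}\max_S|r(S)|=O_p(nh\nu^{1/2}).$$
We may therefore replace $e^TZ_i$ by $U_i$.

Conditionally, the $U_i$ are centered and uniformly sub-Gaussian, with variances $1+O(h^{1/2})$. Apply Lemma A.4 with $v=Cn\nu$. Since $L/v=O(\nu)$, its error is $o(nh)$. Next apply (F1), using the increments in Lemma A.3. This gives
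$$\max_{S\in\mathcal S}\sum_iU_ir_i(S)=\{n\nu(2/\pi)^{1/2}b_2\sigma\}^{1/2}f(\zeta)+o_p(nh),\tag{A.5}$$
where $f(z)=E\max_{S\in\mathcal S}\mathbb B(q^{-1/2}z_S)$ for nonrandom $z$.

Put $m=L^{1/2}q^{-1/4}$. By (F1),
$$|f(z)-f(z')|\le m|z-z'|^{1/2}\le m(1+|z-z'|).$$
So $f$ is uniformly within $m$ of the $m$-Lipschitz function $z\mapsto\inf_{z'}\{f(z')+m|z-z'|\}$. The Gaussian Poincaré inequality gives $E|f(\zeta)-\mathcal W(\mathcal S)|\le3m=o(L^{1/2})$. We may thus replace $f(\zeta)$ by $\mathcal W(\mathcal S)$ in (A.5). Divide by $nb$ and use $(b_2\sigma)^{1/2}/b=\sigma\chi^{1/2}$. □

**Proof of Proposition 1.** (a) Condition on $\zeta$, and let $\bar{\mathbb B}$ be the average of $\mathbb B(q^{-1/2}\zeta_{S'})$ over all subsets $S'$. The number
$$m=2^{-q}\sum_{S'}q^{-1/2}|\zeta_S-\zeta_{S'}|$$
does not depend on $S$, and $m^2\le|\zeta|^2/(2q)$. Each $\mathbb B(q^{-1/2}\zeta_S)-\bar{\mathbb B}$ has variance $m-m/2=m/2$. The conditional expected maximum is therefore at most $(m\log|\mathcal S|)^{1/2}$. Jensen's inequality gives $Em^{1/2}\le2^{-1/4}$.

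(b) We use superadditivity, in the manner of Guerra & Toninelli (2002). Let $A_q$ be $q^{1/2}$ times the width of List I. Given $\zeta$, the field $q^{1/2}\mathbb B(q^{-1/2}\zeta_S)$ has mean squared increments $(qD)^{1/2}$, where $D=|\zeta_S-\zeta_{S'}|^2$. Split the coordinates into blocks of sizes $q_1$ and $q_2$, and correspondingly write $D=D_1+D_2$. The Cauchy–Schwarz inequality gives
$$\{(q_1+q_2)(D_1+D_2)\}^{1/2}\ge(q_1D_1)^{1/2}+(q_2D_2)^{1/2}.$$
By (F1), comparison with the sum of two independent block fields yields $A_{q_1+q_2}\ge A_{q_1}+A_{q_2}$. By Fekete's lemma, $A_q/q$ converges to $\mathsf P=\sup_qA_q/q$. Part (a) gives $\mathsf P\le2^{-1/4}(\log2)^{1/2}<0.71$. Also $\mathsf P\ge A_1=(2\pi)^{-1/2}E|\zeta_1|^{1/2}>0.32$.

(c) Let $S_1,\dots,S_M$ be the draws, and put
$$D^*=\max_{j\ne l}\big|q^{-1}|\zeta_{S_j}-\zeta_{S_l}|^2-1/2\big|.$$
For each pair, $q^{-1}|\zeta_{S_j}-\zeta_{S_l}|^2$ is an average of $q$ i.i.d. sub-exponential variables with mean $1/2$. Bernstein's inequality and a union bound give
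$$E\{D^*-C(q^{-1}\log M)^{1/2}\}_+\le Cq^{-1/2}.$$
Since $M\to\infty$, it follows that $E(D^*\mid\mathcal S)\le2C(q^{-1}\log M)^{1/2}$ with probability tending to one.

Use (F1) to compare the field with $M$ independent $N(0,2^{-3/2})$ variables, whose mean squared increments equal $2^{-1/2}$. Their expected maximum is $\{2^{-1/4}+o(1)\}(\log M)^{1/2}$. Since $|x^{1/2}-2^{-1/2}|\le2^{1/2}|x-1/2|$, with probability tending to one,
$$\big|\mathcal W(\mathcal S)/(\log M)^{1/2}-2^{-1/4}\big|\le C(q^{-1}\log M)^{1/4}+o(1).$$
This proves the limit. It also proves the lower bound when $\log M\le c_1q$ for a sufficiently small $c_1$. For larger $M$, retain only the first $\lfloor e^{c_1q}\rfloor$ draws, which can only reduce the width. □

**Proof of Theorem 1.** Choose a $p\times|A|$ matrix $T$ whose rows outside $A$ vanish and for which $T^T\Sigma T=I$. Then $TT^T=H_A$. Let $\beta_{0,A}$ be $\beta_0$ with the entries outside $A$ set to zero, and parametrize the submodel by $\beta=\beta_{0,A}+hTu$. The estimator corresponds to a minimizer $\hat u_S$ of the convex function
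$$u\mapsto\ell_S(\beta_{0,A}+hTu)/(nbh^2).$$
Put
$$\bar u=h^{-1}T^T\{\Gamma_n+\Sigma(\beta_0-\beta_{0,A})\}=O_p(1),\qquad l_n=\sigma n^{-1/2}\lambda_n(\mathcal S)/h.$$
By Proposition 1(a), $l_n$ is bounded. Arguing along subsequences, we may assume that $l_n\to l$.

By (A.3) and Lemma A.5, at each fixed $u$ the convex function has a subgradient $u-\bar u-R_S(u)$ such that, for every fixed unit vector $e$,
$$\max_{S\in\mathcal S}e^TR_S(u)=l+o_p(1).\tag{A.6}$$
Finite nets of unit vectors then give $\max_S|R_S(u)|\le l+o_p(1)$. The subgradient inequality gives
$$\{u-\bar u-R_S(u)\}^T(\hat u_S-u)\le0.\tag{A.7}$$

Fix a small $\eta>0$. Take a ball that contains $\{u:|u-\bar u|\le l+1\}$ with probability as close to one as desired, and a finite $\eta^3$-net of this ball. The preceding statements hold simultaneously at all points of the net.

*Upper bound.* Suppose that $|\hat u_S-\bar u|\ge l+2\eta$ for some $S\in\mathcal S$, and let $e$ be the direction of $\hat u_S-\bar u$. Choose a net point $u$ within $\eta^3$ of $\bar u+(l+\eta)e$. The direction $e'$ of $\hat u_S-u$ satisfies $|e'-e|\le2\eta^2$. Therefore
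$$\{u-\bar u-R_S(u)\}^Te'\ge(l+\eta)(1-2\eta^2)-\eta^3-l-o_p(1).$$
For small $\eta$ the right side is positive with probability tending to one, contrary to (A.7). Hence
$$\max_{S\in\mathcal S}|\hat u_S-\bar u|\le l+o_p(1).\tag{A.8}$$

*Lower bound.* Fix a unit vector $e$, and choose a net point $u$ within $\eta^3$ of $\bar u+(l-\eta)e$. Let $S$ attain the maximum in (A.6) at this point. Since $|R_S(u)|\le l+o_p(1)$, we have $R_S(u)=le+o_p(1)$. The subgradient is therefore within $\eta^3+o_p(1)$ of $-\eta e$. By (A.7) and (A.8),
$$e^T(\hat u_S-u)\ge-\{\eta^2+o_p(1)\}|\hat u_S-u|\ge-\eta^2(2l+1)-o_p(1).$$
Thus $e^T(\hat u_S-\bar u)\ge l-C\eta-o_p(1)$. Letting $\eta\downarrow0$ and using (A.8), we obtain
$$\max_{S\in\mathcal S}e^T(\hat u_S-\bar u)=l+o_p(1).\tag{A.9}$$

Put
$$\bar\beta_A=\beta_{0,A}+hT\bar u=\beta_{0,A}+H_A\{\Gamma_n+\Sigma(\beta_0-\beta_{0,A})\},$$
which does not depend on the list. For a list with one member, $l=0$ and $h\sim n^{-1/2}$. So (A.8) gives, for every nonrandom sequence $S$,
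$$\hat\beta_{A,S}=\bar\beta_A+o_p(n^{-1/2}).\tag{A.10}$$
The case $S=\emptyset$ yields (4).

For a general list, take $e=\pm T^T\omega/|T^T\omega|$ in (A.9), and note that $\sigma|T^T\omega|=s_A$. With (A.10), this gives
$$\max_{S\in\mathcal S}\pm\,\omega^T(\hat\beta_{A,S}-\hat\beta_{A,\emptyset})=s_An^{-1/2}\lambda_n(\mathcal S)+o_p(h).$$
By (A.8), all these estimators lie within $O_p(h)$ of $\beta_0$. Linearizing $\mu$ therefore adds a uniform error $o_p(h)$. Since $n^{1/2}h=1+(qL^2/n)^{1/4}$, this is (6). □

**Proof of Proposition 2.** Write $\hat\mu^{LS}_{A,\emptyset}=a^TY$. Let $P^\perp$ project onto the orthogonal complement of the intercept and the covariates in $A$. Let $\mathbf W_S$ consist of the columns of $\mathbf W$ in $S$. Partitioned regression gives
$$\hat\mu^{LS}_{A,S}-\hat\mu^{LS}_{A,\emptyset}=-a^T\mathbf W_S(\mathbf W_S^TP^\perp\mathbf W_S)^{-1}\mathbf W_S^TP^\perp Y.\tag{A.11}$$
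The projection $I-P^\perp$ has bounded rank and is independent of $\mathbf W$. Hence (F4) gives $\|n^{-1}\mathbf W^TP^\perp\mathbf W-I\|_{op}=o_p(1)$, and the same bound covers all principal submatrices.

(a) Put $\hat e=P^\perp Y$, $u=\mathbf W^Ta/|a|$ and $v=\mathbf W^T\hat e/|\hat e|$. Uniformly in $S$, (A.11) equals
$$-n^{-1}|a||\hat e|\Big\{\sum_{j\in S}u_jv_j+o_p(q)\Big\},$$
and $|a||\hat e|\to s_A^{LS}$ in probability. The vectors $a$ and $\hat e$ are orthogonal, and $\|a\|_\infty/|a|$ and $\|\hat e\|_\infty/|\hat e|$ tend to zero in probability. Given the responses and the $Z_i$, the pairs $(u_j,v_j)$ are therefore i.i.d., have bounded fourth moments, and converge in law to two independent standard normal variables $N_1,N_2$. Finally,
$$\max_S\pm\sum_{j\in S}u_jv_j=\sum_j(\pm u_jv_j)_+=q\{E(N_1N_2)_++o_p(1)\},$$
and $E(N_1N_2)_+=1/\pi$.

(b) With $\Delta=0$, the proof of (A.2) applies when $Z_i$ is appended to $W_i$, and $J$ acquires an additional block $b\Sigma$. The score $\Psi_n$ still has norm $O_p(\nu)$. By convexity, $|\hat\gamma_{full}|=O_p(\nu)$.

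Let $\check Y$ be the vector of fitted values. By (A.10) and (F4), $|P^\perp\check Y|=O_p(q^{1/2})$. Also $|\mathbf W^Ta|=O_p(\nu)$. Formula (A.11), with $\check Y$ in place of $Y$, then gives
$$\max_S|\check\mu_{A,S}-\check\mu_{A,\emptyset}|\le O_p(\nu)\,O_p(n^{-1/2})\,|P^\perp\check Y|=O_p(\nu^2).$$
Let $\hat\Sigma$ and $\hat H_A$ be the sample versions of $\Sigma$ and $H_A$. Then
$$\check\mu_{A,\emptyset}=\omega^T\{\beta_{0,A}+\hat H_A\hat\Sigma(\hat\beta_{full}-\beta_{0,A})\}+a^T\mathbf W\hat\gamma_{full}.$$
By (A.10), the first term is $\omega^T\bar\beta_A+o_p(n^{-1/2})=\hat\mu_A+o_p(n^{-1/2})$. The second is $O_p(\nu^2)$. □

**Proof of Theorem 2.** Put $X_{A,S}=n^{1/2}(\hat\mu_{A,S}-\hat\mu_{full})$ and $B_{A,n}=n^{1/2}(\hat\mu_A-\hat\mu_F)$. By Theorem 1, $\hat\mu_{full}=\hat\mu_F+o_p(n^{-1/2})$.

We first show that the estimators fill their range. That is, for each real $x$ with $|x|\le\lambda$,
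$$\min_{S\in\mathcal S}|X_{A,S}-B_{A,n}-xs_A|=o_p(1).\tag{A.12}$$
If $\lambda=0$, this is Corollary 1. If $0<|x|<\lambda$, choose a sublist for which (7) tends to $|x|$:

- For List I, take all subsets of the first $q'$ covariates, where $q'$ is asymptotic to a suitable multiple of $n^{1/3}$.
- For List II, take the first $M'$ draws, where $\log M'$ is asymptotic to a suitable multiple of $(n/q)^{1/2}$.

Because $|x|<\lambda$, we have $q'\le q$ or $M'\le M$ for large $n$. Apply Corollary 1 to the sublist, with $q'$ in place of $q$ in the first case. Its largest or smallest estimator satisfies (A.12). The remaining values of $x$ follow by approximation, and finite nets make (A.12) uniform on bounded sets of $x$.

(a) By Corollary 1 and (A.12), the set $\{X_{A,S}:S\in\mathcal S\}$ is within Hausdorff distance $o_p(1)$ of the interval $[B_{A,n}-\lambda s_A,\,B_{A,n}+\lambda s_A]$. The point of this interval nearest to zero is
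$$x_A=\mathrm{sgn}(B_{A,n})(|B_{A,n}|-\lambda s_A)_+,$$
and every $x$ in the interval satisfies $(x-x_A)^2\le x^2-x_A^2$. Hence the minimum of (8) over $S$ is $x_A^2+2s_A^2-s_F^2+o_p(1)$, and every minimizing $S$ has $X_{A,S}=x_A+o_p(1)$. The result follows from (4) and the continuous mapping theorem, once we show that ties have probability zero.

A tie between $A$ and $A'$ requires
$$(t-t')(t+t')=2(s_{A'}^2-s_A^2)\ne0.$$
Here $t$ is either $0$ or, when $A\ne F$, one of $B_A\pm\lambda s_A$, and $t'$ is defined likewise. For $A\ne F$, the variable $B_A$ is a nonconstant affine function of $\Gamma$, because its variance is $s_F^2-s_A^2>0$. A product of two affine functions is a nonzero constant only if both are constant, which here would force $t=t'=0$. Each of the finitely many possible equations is therefore a nontrivial polynomial equation in $\Gamma$, and has probability zero.

(b) The $B_{A,n}$ are tight, so (A.12) gives $\min_S|X_{A,S}|=o_p(1)$ for every $A$. The minimum of (8) over $S$ is then $2s_A^2-s_F^2+o_p(1)$, and every minimizing $S$ has $X_{A,S}=o_p(1)$. Both assertions follow.

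(c) Theorem 1 holds along every sequence of lists with one member. Hence
$$\max_SE\min(1,|X_{A,S}-B_{A,n}|)\to0.$$
For any list independent of the data, the average of $\min(1,|X_{A,S}-B_{A,n}|)$ over the list is therefore $o_p(1)$.

After division by the length of the list, the numerator and denominator of $n^{1/2}\{\hat\mu_\kappa(\mathcal S)-\hat\mu_{full}\}$ are sums over $A$ of averages over $S$. The averaged terms are, respectively,
$$X_{A,S}\exp\{-\kappa X_{A,S}^2/(2\hat s_{full}^2)\}\quad\text{and}\quad\exp\{-\kappa X_{A,S}^2/(2\hat s_{full}^2)\},$$
each multiplied by $\exp(\kappa/2-\kappa\hat s_{A,S}^2/\hat s_{full}^2)$. Both displayed functions of $X_{A,S}$ are bounded and Lipschitz, uniformly for $\hat s_{full}$ near $s_F$. We may thus replace $X_{A,S}$ by $B_{A,n}$ and $\hat s_{A,S}$ by $s_A$, with total error $o_p(1)$. The resulting expressions do not depend on the list. The term $A=F$ keeps the denominator bounded away from zero in probability, which completes the proof. □
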